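\documentclass[11pt, reqno]{amsart}
\usepackage{amsthm, amsmath, amssymb, bm, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\eps}{\bm\epsilon}
\newcommand{\F}{\mathrm{F}}
\numberwithin{equation}{section}

\begin{document}
\title[Beating the optimal $k$]{How far can cross-validation beat the optimal $k$ in $k$-nearest neighbor regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

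\begin{abstract}
In $k$-nearest neighbor regression with a fixed design, a data-driven $k$ is called optimal if it nearly matches the smallest mean squared error $r$ of a deterministic $k$. We determine how far this benchmark can be beaten, for the leave-one-out error at the design points. If the noise is standard Gaussian, the regression function is bounded by $M\ge1$, and $r\le1$, then every choice of $k$ has risk at least a constant times $\max\{r^3,r^{5/2}/M\}$. For $M\ge7$, leave-one-out cross-validation (LOOCV) attains this bound on designs that we construct in dimension $O(\log n)$. In particular, with a bounded regression function, LOOCV can have risk $O(1/n)$ while every deterministic $k$ has error of order at least $n^{-2/5}$, and the exponent $2/5$ is optimal. A polynomial gain requires dimension at least of order $\log n$. With $\pm1$ noise and a regression function bounded in mean square, LOOCV can be consistent in dimension $O(\log n)$ while no deterministic $k$ is.
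\end{abstract}
\maketitle

\section{Introduction}
The $k$-nearest neighbor ($k$-NN) estimator is one of the basic tools of non-parametric regression. Given deterministic points $\bx_1,\dots,\bx_n\in\rr^d$ with noisy responses $y_1,\dots,y_n$, it estimates the regression function $m$ at a point by averaging the responses at the $k$ closest design points. Its consistency and rates of convergence for deterministic $k$ are classical \cite{s77, gkkw02}. In practice $k$ is chosen from the data, most often by cross-validation.

Li \cite{Li84} proved that leave-one-out cross-validation (LOOCV) is consistent. Azadkia \cite{a19} compared its choice $\tilde k$ with the minimizer $k^*$ of the mean squared error. For sub-Gaussian noise, fixed $d$, and $m$ bounded in mean square over the design, she showed that $\MSE(\tilde k)-\MSE(k^*)$ is of order at most $\sqrt{\log n/n}$. Oracle inequalities for other ways of tuning linear smoothers appear in \cite{k94, ab09, by19}. Cauchois, Ali and Duchi \cite{cad21} treat $k$-NN when each point is a neighbor of $O(k)$ others, and Averyanov and Celisse \cite{ac20} study a stopping rule for $k$. These results say that a tuned estimator is not much worse than a good deterministic choice.

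The quantity $\MSE(\tilde k)$ in \cite{a19} is a deterministic curve evaluated at a random point, so it is never below $\MSE(k^*)$. The risk of the estimator that uses $\tilde k$ has no such constraint, because $\tilde k$ depends on the noise that is being averaged. The distinction between realized and expected error is familiar from bandwidth selection \cite{hhm88, j91}. Under the conditions of Li \cite{Li87}, which include bounded operator norms, the two are asymptotically equivalent. Tibshirani and Rosset \cite[Remark 2]{tr19} note that an estimator tuned by an unbiased risk estimate could in principle beat the best fixed tuning parameter. We know of no earlier work that determines the size of this effect for nearest neighbors.

This paper gives a lower bound for the risk of every choice of $k$ under Gaussian noise, and designs on which LOOCV attains it up to a constant. For regression functions bounded by a fixed $M\ge7$, the largest factor by which LOOCV can beat $k^*$ has exact order $n^{3/5}$. Without a bound it has exact order $n^{2/3}$. The designs depend on $n$ and contain \emph{hubs}, that is, points that are near neighbors of very many others, a phenomenon documented in \cite{rni10}.

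\section{Main results}
Let $n\ge2$. A \emph{design} consists of distinct points $\bx_1,\dots,\bx_n\in\rr^d$ such that, for each $i$, the distances from $\bx_i$ to the other points are distinct. We observe
\[
y_i=\mu_i+\epsilon_i,\qquad \mu_i=m(\bx_i).
\]
Except in Theorem \ref{signs}, the $\epsilon_i$ are i.i.d.\ standard Gaussian. For $1\le k\le n-1$, let $N_k(i)$ index the $k$ nearest neighbors of $\bx_i$ among the other points. Following \cite{a19}, put
\[
\hat m_{k,n}(\bx_i)=\frac1k\sum_{j\in N_k(i)}y_j,\qquad f(k)=\frac1n\sum_{i=1}^n(y_i-\hat m_{k,n}(\bx_i))^2,
\]
and let $\tilde k$ be the smallest minimizer of $f$. Define
\[
L(k)=\frac1n\sum_{i=1}^n(\mu_i-\hat m_{k,n}(\bx_i))^2,\qquad \MSE(k)=\ee L(k),
\]
and let $r=\MSE(k^*)=\min_k\MSE(k)$. The \emph{risk} of a data-dependent choice $\hat k$ is $R(\hat k)=\ee L(\hat k)$. Throughout, $c$ and $C$ are positive universal constants whose values may vary, and $n_0$ is a universal constant.

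The lower bound applies even to a rule that knows $m$.

\begin{theorem}\label{lower}
Let $M\ge1$ and $\max_i|\mu_i|\le M$. For every design in every dimension, and every $\hat k$,
\[
R(\hat k)\ge\ee\min_kL(k)\ge c\min\Bigl\{r,\ \max\Bigl\{r^3,\frac{r^{5/2}}M\Bigr\}\Bigr\}.
\]
\end{theorem}

The next theorem shows that LOOCV reaches this bound, with a linear regression function.

\begin{theorem}\label{example}
Let $n\ge n_0$ and let $q$ be an integer with $n^{1/3}\le q\le n/100$. Let $m(\bx)$ be the first coordinate of $\bx$. There is a design in dimension $d\le C\log(n/q)$, with $\max_i|\mu_i|\le7\max\{1,nq^{-5/2}\}$ and $\sum_i\mu_i^2\le Cn$, such that
\[
\MSE(k)\ge\frac cq\quad\text{for all }k,\qquad\text{but}\qquad R(\tilde k)\le\frac Cn.
\]
\end{theorem}

Given $M\ge7$ and a large $q$, take $n=\lfloor\min\{q^3,Mq^{5/2}/7\}\rfloor$. The two theorems then show that $r$ has order $1/q$ and that $R(\tilde k)$ has order $\max\{r^3,r^{5/2}/M\}$. So Theorem \ref{lower} is sharp in both $r$ and $M$.

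To describe the role of the dimension, let $\Gamma(n,d,M)$ be the supremum of $\MSE(k^*)/R(\tilde k)$ over all designs of $n$ points in $\rr^d$ and all $m$ with $\max_i|\mu_i|\le M$.

\begin{theorem}\label{gain}
Let $n\ge2$, $d\ge1$, $M\ge7$ and $\Delta=\min\{n^{2/3},M^{2/5}n^{3/5}\}$. Then
\[
c\min\{e^{cd},\Delta\}\le\Gamma(n,d,M)\le C\min\{5^d\log n,\Delta\}.
\]
\end{theorem}

Thus $\Gamma$ has exact order $\Delta$ once $d\ge C\log n$, and a polynomial gain needs $d$ at least of order $\log n$. For fixed $d$, the setting of \cite{a19}, a gain exponential in $d$ persists as $n\to\infty$. We do not determine the base of this exponential, or whether the factor $\log n$ is needed.

Theorem \ref{lower} does not extend to all the sub-Gaussian noise distributions allowed in \cite{a19}.

\begin{theorem}\label{signs}
Let the $\epsilon_i$ be i.i.d.\ uniform on $\{-1,1\}$ and let $n\ge n_0$. There are a design in dimension $d\le C\log n$ and a function $m$ with $\sum_i\mu_i^2\le17n$ such that
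\[
\MSE(k)\ge\frac13\quad\text{for all }k,\qquad\text{but}\qquad R(\tilde k)\le\frac{C\log n}n.
\]
\end{theorem}

Informally, the exponents arise as follows. If most points rank the same hubs in the same order, their common fitted value is a running mean of the hub responses. LOOCV uses the many remaining responses to stop this running mean when it is closest to the truth. There are about $1/r$ useful values of $k$, each with an error of size $\sqrt r$, so the best squared error is about $r^3$. If $m$ is bounded, a single running mean is not enough, since $k=n-1$ would then do well. A second one, with weight about $r/M^2$, must be accurate at the same $k$. This leads to $r^{5/2}/M$.

\section{Proofs}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_\F$ for the operator and Frobenius norms. Let $\bW_k$ be the matrix with entries $k^{-1}1_{\{j\in N_k(i)\}}$, and put
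\[
\bm\beta_k=\bW_k\bm\mu-\bm\mu,\qquad \be_k=\bW_k\by-\bm\mu=\bm\beta_k+\bW_k\eps.
\]
Then $L(k)=\|\be_k\|^2/n$ and $\MSE(k)=\|\bm\beta_k\|^2/n+1/k$.

We use three standard facts. First, for a matrix with nonnegative entries, $\|\cdot\|_2^2$ is at most the largest row sum times the largest column sum. Second, the Hanson--Wright inequality \cite{rv13} implies that for every square matrix $\bG$,
\begin{equation}\label{HW}
\pp(|\eps^T\bG\eps-\tr\bG|>t\|\bG\|_\F)\le2e^{-ct},\qquad t\ge1.
\end{equation}
Third, for $N\ge2$ there are unit vectors $\bu_1,\dots,\bu_N$ in dimension $\lceil64\log N\rceil$ with
\begin{equation}\label{code}
\langle\bu_i,\bu_j\rangle\le1/4\qquad\text{for }i\ne j.
\end{equation}
This follows by applying Hoeffding's inequality to random sign vectors.

The theorems rest on four lemmas, whose proofs come at the end of the section. The first bounds the chance that a given $k$ has a small loss.

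\begin{lemma}\label{smallball}
In the setting of Theorem \ref{lower}, let $0<\rho\le r$ and $\delta>0$.
\begin{enumerate}[\upshape(i)]
\item If $k\ge2/\rho$, then $\pp(L(k)\le\rho/8)\le e^{-k\rho/16}$.
\item If $k\le1/\delta$, then $\pp(L(k)\le\delta)\le C\min\{\sqrt{k\delta},\,Mk\delta/\sqrt\rho\}\,e^{-k\rho/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
If $r\ge32$, part (i) with $\rho=r$ gives
\[
\pp\bigl(\min_kL(k)\le r/8\bigr)\le\sum_{k\ge1}e^{-2k}<1/2,
\]
which suffices. Otherwise put $\rho=\min\{r,1\}\ge r/32$, and let $0<\delta\le\rho/8$. By (i),
\[
\sum_{k>1/\delta}\pp(L(k)\le\delta)\le C\rho^{-1}e^{-\rho/(16\delta)}\le C\delta\rho^{-2}.
\]
Summing (ii) over the remaining $k$, we get
\[
\pp\bigl(\min_kL(k)\le\delta\bigr)\le C\min\{\delta^{1/2}\rho^{-3/2},\,M\delta\rho^{-5/2}\}+C\delta\rho^{-2}.
\]
This is at most $1/2$ for $\delta=c\max\{\rho^3,\rho^{5/2}/M\}$ with $c$ small. Hence $\ee\min_kL(k)\ge\delta/2$.
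\end{proof}

Theorem \ref{example} needs deterministic drifts that bring two independent random walks close to zero at the same time. That a drift can change which sets a path hits is known for Brownian motion \cite{apv11}, and stopping a running mean at a favorable time is the theme of \cite{cr65}. We need the following quantitative statement.

\begin{lemma}\label{steer}
Let $q\ge C$ be an integer and let $q^{1/4}\le b\le q^{1/2}$. There are signs $\sigma_j,\sigma_j'\in\{-1,1\}$, $1\le j\le q$, with the following property. If $\xi_j,\xi_j'$ are i.i.d.\ standard Gaussian, $T_j=\sum_{l\le j}(\sigma_l+\xi_l)$ and $T_j'=\sum_{l\le j}(\sigma_l'+\xi_l')$, then
\[
\ee\min_{q/2\le j\le q}\bigl(b^2T_j^2+b^{-2}(T_j')^2\bigr)\le C.
\]
\end{lemma}

Fix $n$ and $q$ as in Theorem \ref{example}, and set
\[
s=1+\lfloor q^2/n\rfloor,\qquad b=\max\{q^{1/4},\sqrt n/q\},\qquad h=\frac{5b^2}{\sqrt q}=5\max\{1,nq^{-5/2}\}.
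\]
Since $n\le q^3$, Lemma \ref{steer} applies, and we fix its signs. Let $n'$ be the largest multiple of $s$ not exceeding $\min\{n/4,q^2/b^2\}$. This minimum is at least $q$, and $s\le q$, so $n'$ is at least half of it. It follows that
\begin{equation}\label{params}
n\le b^2q^2,\qquad q/2\le n'\le q^2/b^2,\qquad n/q\le n'h^2\le25n.
\end{equation}

Split the indices into six groups, and call the subscript of a group its \emph{label}. The \emph{hubs} form four groups $Z_{-1},Z_1,Z_{h-1},Z_{h+1}$ of size $2q$, except that $Z_{-1}$ gets fewer than $s$ extra members so that $s$ divides the number of remaining indices. The number $H$ of hubs satisfies $8q\le H\le9q$. The remaining indices are \emph{followers}. They form a group $F_h$ of size $n'$ and a group $F_0$ of size $n-H-n'\ge n/2$. Both are divided into \emph{clumps} of size $s$.

\begin{lemma}\label{design}
In a dimension $d\le C\log(n/q)$ there are designs, with first coordinates arbitrarily close to the labels, in which points rank each other by distance as follows.
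\begin{enumerate}[\upshape(a)]
\item A hub ranks its own group first. It then ranks the other three hub groups one after another, in an order that depends only on its group.
\item A follower ranks its own clump first and all the hubs next. All members of $F_0$ rank the hubs in the same order, with the $j$th in $Z_{\sigma_j}$ for $j\le q$. All members of $F_h$ rank the hubs in the same order, starting with all of $Z_{h-1}\cup Z_{h+1}$, with the $j$th in $Z_{h+\sigma_j'}$ for $j\le q$.
\item Directly after the hubs, a member of $F_h$ ranks all of $F_0$.
\item A hub lies in $N_k(i)$ for at most $2k$ hubs $i$. A follower lies in $N_k(i)$ for at most $2k$ members $i$ of its clump.
\end{enumerate}
\end{lemma}

For such a design and $k<H$, let $\bV_k$ be $\bW_k$ with the entries in a follower row and a hub column replaced by zero. By (a), (b) and (d), its row sums are at most $1$ and its column sums at most $2$, so $\|\bV_k\|_2^2\le2$. It has
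\[
\nu(k)=Hk+(n-H)\min\{k,s-1\}
\]
nonzero entries. Put $g(k)=\|\bV_k\|_\F^2=\nu(k)/k^2$. Let $\bP$ be the orthogonal projection onto the vectors that are constant on each of the six groups, and let $\bU_k=(\bI-\bP)\bV_k$. Since $\tr\bV_k=0$ and $\bP$ has rank six,
\begin{equation}\label{traces}
|\tr\bU_k|\le6\sqrt2,\qquad\|\bU_k\|_\F^2\ge g(k)-12.
\end{equation}

\begin{lemma}\label{maximal}
For an integer $1\le a<H$, let $I_a=\{a,\dots,\min\{2a,H-1\}\}$. If $X_k$ is one of the sequences $\eps^T\bU_k\eps$, $\|\bU_k\eps\|^2$ and $\|\bV_k\eps\|^2$, then
\[
\ee\max_{k\in I_a}|X_k-\ee X_k|^4\le Cg(a)^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{example}]
Take designs from Lemma \ref{design} whose first coordinates converge to the labels. Along a subsequence the sets $N_k(i)$ do not change, so $\tilde k$ is a fixed measurable function of $\by$. For fixed sets, $\MSE(k)$ is continuous in $\bm\mu$. So is $R(\tilde k)$, by dominated convergence applied to the Gaussian density of $\by$. We may therefore assume that each $\mu_i$ equals its label. Then $\max_i|\mu_i|=h+1<7h/5$, and $\|\bm\mu\|^2\le Cn'h^2\le Cn$ by \eqref{params}.

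\emph{Step 1: deterministic $k$.} If $k<H$, then $\MSE(k)\ge1/k\ge1/(9q)$. Let $k\ge H$ and $i\in F_h$. The set $N_k(i)$ contains all of $Z_{h-1}\cup Z_{h+1}$, so its members from these groups and $F_h$ have average label $h$. Its other members have label at most $1$, and they make up at least $3/8$ of it. Indeed, until $F_0$ is exhausted there are at most $5q$ members of the first kind, and afterwards there are at least $n/2$ of the second kind. Hence
\begin{equation}\label{bias}
|(\bm\beta_k)_i|\ge\tfrac38(h-1)\ge0.3h\qquad(k\ge H,\ i\in F_h).
\end{equation}
By \eqref{params}, $\MSE(k)\ge0.09\,n'h^2/n\ge0.09/q$.

\emph{Step 2: a basic inequality.} Put
\[
J_k=\|\be_k\|^2-2\langle\eps,\be_k\rangle=nf(k)-\|\eps\|^2,\qquad D_k=4\langle\eps,\be_k\rangle-\|\be_k\|^2.
\]
Then $\|\be_k\|^2=2J_k+D_k$, and $\tilde k$ minimizes $J_k$. So for any random index $\kappa$,
\begin{equation}\label{basic}
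nL(\tilde k)\le2J_\kappa+\max_kD_k.
\end{equation}
We show that both terms have expectation at most $C$ for a suitable $\kappa$.

\emph{Step 3: $D_k$ for $k\ge H$.} Let $\lambda=\log^2n$. Let $\mathcal G$ be the event that for all $k\ge H$,
\[
\max_i|(\bW_k\eps)_i|\le\frac\lambda{\sqrt q},\qquad|\langle\eps,\bm\beta_k\rangle|\le\lambda\|\bm\beta_k\|,\qquad|\eps^T\bW_k\eps|\le\lambda\sqrt{n/q}.
\]
We have $\tr\bW_k=0$ and $\|\bW_k\|_\F^2=n/k$. Gaussian tail bounds and \eqref{HW} thus give $\pp(\mathcal G^c)\le Cn^2e^{-c\lambda}$. For large $n$ we have $\lambda\le\sqrt q$, so on $\mathcal G$, by \eqref{bias} and \eqref{params},
\[
\|\be_k\|\ge0.1\,h\sqrt{n'}\ge0.1\max\{\sqrt{n/q},\sqrt q\}\ge0.1\,n^{1/4}.
\]
It follows that $\|\bm\beta_k\|\le\|\be_k\|+\lambda\sqrt{n/q}\le11\lambda\|\be_k\|$ and $|\langle\eps,\be_k\rangle|\le21\lambda^2\|\be_k\|$. Hence $D_k\le0$ on $\mathcal G$ for large $n$. Since $D_k\le4\|\eps\|^2$ always, the Cauchy--Schwarz inequality gives
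\[
\ee\max_{k\ge H}(D_k)_+\le Cn\,\pp(\mathcal G^c)^{1/2}\le C.
\]

\emph{Step 4: $D_k$ for $k<H$.} At a hub, $\be_k-\bV_k\eps$ equals $\bm\beta_k$. At a follower $i$, it equals $k^{-1}\sum_j(y_j-\mu_i)$, with the sum over the hubs in $N_k(i)$. By (a) and (b), it is constant on each group. So $\be_k=\bP\be_k+\bU_k\eps$ is an orthogonal decomposition, and
\[
D_k\le4\|\bP\eps\|^2+Q_k,\qquad Q_k=4\eps^T\bU_k\eps-\|\bU_k\eps\|^2.
\]
By \eqref{traces}, $\ee Q_k\le46-g(k)\le46-g(a)/4$ for $k\in I_a$. Put $Y_a=\max_{k\in I_a}|Q_k-\ee Q_k|$. By Lemma \ref{maximal},
\[
\ee\max_{k\in I_a}(Q_k-46)_+\le\ee\Bigl(Y_a-\frac{g(a)}4\Bigr)_+\le\frac{\ee Y_a^4}{(g(a)/4)^3}\le\frac C{g(a)}\le\frac{Ca}H.
\]
Sum over the powers of two $a<H$. As $\ee\|\bP\eps\|^2=6$, we get $\ee\max_{k<H}(D_k)_+\le C$.

\emph{Step 5: the choice of $\kappa$.} In Lemma \ref{steer}, let $\xi_l$ and $\xi_l'$ be the noise at the $l$th hub in the rankings of $F_0$ and $F_h$, respectively. These $2q$ hubs are distinct. Let $j$ attain the minimum in that lemma, and put $\kappa=j+s-1$. Then $q/2\le\kappa<2q$, so the $\kappa$ neighbors of a hub lie in its own group. The vector $\be_\kappa-\bV_\kappa\eps$ therefore equals $0$ on the hubs, $T_j/\kappa$ on $F_0$, and $T_j'/\kappa$ on $F_h$. By \eqref{params},
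\[
\ee\|\be_\kappa-\bV_\kappa\eps\|^2\le4\,\ee\bigl(b^2T_j^2+b^{-2}(T_j')^2\bigr)\le C.
\]
For $q/2\le k<H$ we have $g(k)\le2H/q+4n(s-1)/q^2\le22$. Lemma \ref{maximal} with $a=\lceil q/2\rceil$ and $a=q$, together with \eqref{traces}, gives $\ee\|\bV_\kappa\eps\|^2\le C$ and $\ee|\eps^T\bU_\kappa\eps|\le C$. Finally,
\[
J_\kappa\le2\|\be_\kappa\|^2+\|\bP\eps\|^2+2|\eps^T\bU_\kappa\eps|,
\]
so $\ee J_\kappa\le C$. Now \eqref{basic} gives $nR(\tilde k)\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gain}]
Let $\bar\epsilon$ be the average of the $\epsilon_i$. Since $\bW_k\mathbf 1=\mathbf 1$, both $\tilde k$ and $\be_{\tilde k}-\bar\epsilon\mathbf 1$ are functions of $\eps-\bar\epsilon\mathbf 1$, which is independent of $\bar\epsilon$. Hence
\begin{equation}\label{floor}
R(\tilde k)\ge\ee\bar\epsilon^2=1/n.
\end{equation}
If $r>1$, Theorem \ref{lower} gives $r/R(\tilde k)\le C$. If $r\le1$, it combines with \eqref{floor} to give
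\[
r/R(\tilde k)\le C\min\{nr,\ r^{-2},\ Mr^{-3/2}\}\le C\Delta.
\]

For the bound in terms of $d$ we use Stone's cone argument \cite{s77}. A maximal $1/2$-separated subset of the unit sphere has at most $5^d$ points. So $\rr^d$ is covered by $5^d$ cones with apex $\bx_j$, within each of which all angles are less than $\pi/3$. Among $k+1$ other design points in one cone, the farthest from $\bx_j$ is closer to the remaining $k$ than to $\bx_j$. Thus $j$ lies in at most $5^dk$ of the sets $N_k(i)$, and $\|\bW_k\|_2^2\le5^d$.

Consequently $\sqrt{L(k)}$ is a $\sqrt{5^d/n}$-Lipschitz function of $\eps$. By Gaussian concentration \cite[Chapter 5]{blm13}, it is sub-Gaussian about its mean with variance factor $5^d/n$. In particular its mean is at least $\sqrt r-\sqrt{5^d/n}$, and
\[
\sqrt{R(\tilde k)}\ge\ee\min_k\sqrt{L(k)}\ge\sqrt r-\bigl(1+\sqrt{2\log n}\bigr)\sqrt{5^d/n}.
\]
With \eqref{floor}, this gives $r/R(\tilde k)\le C5^d\log n$.

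For the lower bound, we first check that $\Gamma\ge1/6$. Take the points $3^i$ on a line, with $\mu_i=(-1)^i$. Each set $N_k(i)\cup\{i\}$ is an interval of indices, so $\mu_i(\bW_k\bm\mu)_i\le0$ and $r\ge1$. Also $L(\tilde k)\le2f(k^*)+2\|\eps\|^2/n$ and $\ee f(k^*)=1+r$. So $R(\tilde k)\le4+2r\le6r$.

Now let $t=\min\{e^{c_1d},n^{2/3},(M/7)^{2/5}n^{3/5}\}$ with a small universal $c_1>0$. We must show that $\Gamma\ge ct$, and we may assume $t\ge\max\{200,n_0\}$. Theorem \ref{example} applies with $q=\lceil n/t\rceil$. Its design has dimension at most $C\log t\le d$, so it embeds in $\rr^d$. It satisfies $\max_i|\mu_i|\le M$ and $r/R(\tilde k)\ge cn/q\ge ct$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{signs}]
In this proof let $\ell=\lceil3\log_2n\rceil$, $h=4\sqrt{n/\ell}$ and $N=n-2\ell$. For small $\eta>0$, place hub $j$ at $(j\eta,\mathbf 0)$ if $1\le j\le\ell$, and at $(1/2+j\eta,\mathbf 0)$ if $\ell<j\le2\ell$. Place $N$ followers at $(0,\bu_i)$, with $\bu_i$ as in \eqref{code}, and perturb slightly to remove ties. Every follower ranks hubs $1,\dots,2\ell$ first, in this order. Every hub ranks its own half of the hubs first. Let $m$ equal $1$ at hub $1$, $-1$ at hubs $2,\dots,\ell$, $h$ at the other hubs, and $0$ at the followers. Then $\|\bm\mu\|^2=\ell+16n\le17n$.

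Let $n$ be large. For $k\le\ell$, the followers have bias $2/k-1$, so
\[
\MSE(k)\ge0.9\bigl((1-2/k)^2+1/k\bigr)\ge0.9\cdot\tfrac7{16}>\tfrac13.
\]
For $\ell<k\le2\ell$, their bias is at least $(h-\ell)/(2\ell)\ge1$. For $k>2\ell$, each of the last $\ell$ hubs has absolute bias at least $h/2-1$ and residual at least $h/2-3$. In that case $\MSE(k)\ge1$ and $nf(k)\ge3n$. This proves the first claim.

Let $\kappa$ be the first $j$ with $\epsilon_j=-1$, and suppose $\kappa<\ell$. The responses of the first $\kappa$ hubs are either $0$ alone or $2,0,\dots,0,-2$. So at $k=\kappa$ every follower is fitted by exactly $0$. Each hub has absolute residual at most $4$, and $nf(\kappa)\le N+32\ell<3n$. Hence $\tilde k\le2\ell$, and the followers share a fitted value $t$ at $\tilde k$.

Let $S$ be the sum of the followers' noise, and $B$ the hubs' residual sum of squares at $\tilde k$. From $f(\tilde k)\le f(\kappa)$ we get
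\[
Nt^2+B\le32\ell+2tS\le32\ell+Nt^2/2+2S^2/N.
\]
Therefore $nL(\tilde k)\le Nt^2+2B+4\ell\le68\ell+4S^2/N$, where $\ee S^2=N$. The assumption $\kappa<\ell$ fails with probability $2^{1-\ell}\le2n^{-3}$, and $L(\tilde k)\le(h+2)^2\le Cn$ always. This proves the second claim.
\end{proof}

It remains to prove the lemmas.

\begin{proof}[Proof of Lemma \ref{smallball}]
The vector $\be_k/\sqrt n$ is Gaussian with mean $\mathbf v=\bm\beta_k/\sqrt n$ and covariance $\Sigma$, where
\[
\Sigma_{ij}=\frac{a_{ij}}{nk},\qquad a_{ij}=\frac{|N_k(i)\cap N_k(j)|}k.
\]
We have $\|\Sigma\|_2\le\tr\Sigma=1/k$ and $\|\mathbf v\|^2\ge\rho-1/k$.

In (i), $\|\mathbf v\|\ge\sqrt{\rho/2}$. If $L(k)\le\rho/8$, the component of $\be_k/\sqrt n$ along $\mathbf v$ is at least $\sqrt{\rho/8}$ below its mean. This component has variance at most $1/k$, and (i) follows.

For (ii), Markov's inequality and a Gaussian integral give
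\[
\pp(L(k)\le\delta)\le e^{1/2}\,\ee e^{-L(k)/(2\delta)}=e^{1/2}\det(\bI+\Sigma/\delta)^{-1/2}e^{-Q/2},
\]
where $Q=\mathbf v^T(\delta\bI+\Sigma)^{-1}\mathbf v$. Since $\delta\le1/k$, we have $Q\ge(k\rho-1)/2$. Put
\[
\theta=\frac1{n^2}\sum_{i,j}(1-a_{ij}),\qquad w=\delta+\frac\theta k.
\]
Expand the determinant in the principal minors of $\Sigma/\delta$, which are nonnegative, and keep those of orders one and two:
\[
\det(\bI+\Sigma/\delta)\ge\frac1{k\delta}+\frac1{2n^2k^2\delta^2}\sum_{i,j}(1-a_{ij}^2)\ge\frac w{2k\delta^2}.
\]
Therefore
\[
\pp(L(k)\le\delta)\le C\delta\sqrt k\,\bigl(w^{-1/2}e^{-Q/4}\bigr)e^{-k\rho/8}.
\]
The first bound in (ii) follows from $w\ge\delta$. For the second, it suffices to show that $w^{-1/2}e^{-Q/4}\le CM\sqrt{k/\rho}$. This is immediate if $\theta\ge\rho/(64M^2)$, so assume the opposite.

Each index lies in at most $n-1$ of the sets $N_k(i)$. Hence $\sum_ja_{ij}\le n-1$ for each $i$, and $\theta\ge1/n$. In particular $1/(n-1)\le\rho/2$. Let $\Pi$ be the orthogonal projection onto the vectors with sum zero. Since $\bm\beta_{n-1}=-\frac n{n-1}\Pi\bm\mu$,
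\[
\rho\le\MSE(n-1)\le4\|\Pi\bm\mu\|^2/n+\rho/2,
\]
so $\|\Pi\bm\mu\|^2/n\ge\rho/8$. On the other hand, coordinates $i$ and $j$ of $\bW_k\bm\mu$ differ by at most $2M(1-a_{ij})$, so
\[
\frac{\|\Pi\bW_k\bm\mu\|^2}n=\frac1{2n^2}\sum_{i,j}\bigl((\bW_k\bm\mu)_i-(\bW_k\bm\mu)_j\bigr)^2\le2M^2\theta\le\frac\rho{32}.
\]
The triangle inequality gives $\|\Pi\mathbf v\|^2\ge\rho/32$. The unit vector $\bu=\Pi\mathbf v/\|\Pi\mathbf v\|$ satisfies $\bu^T\Sigma\bu\le\tr(\Pi\Sigma\Pi)=\theta/k$. By the Cauchy--Schwarz inequality,
\[
Q\ge\frac{\langle\bu,\mathbf v\rangle^2}{\bu^T(\delta\bI+\Sigma)\bu}\ge\frac\rho{32w}.
\]
Thus $w^{-1/2}e^{-Q/4}\le w^{-1/2}e^{-\rho/(128w)}\le C/\sqrt\rho$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{steer}]
As in Shannon's random coding argument, it is enough to prove the bound for random signs that are independent of $\xi$ and $\xi'$.

Let $\Lambda=\lceil\log q\rceil$. For each level $\ell=1,\dots,\Lambda$, put $A_\ell=\lceil\ell\sqrt q\rceil$ and take $\lfloor\sqrt q/(100\ell^3)\rfloor$ blocks of $8A_\ell$ steps. The total length is at most $0.16q\sum_\ell\ell^{-2}<0.3q$. Lay the blocks end to end, starting at the first even time not less than $q/2$. Outside the blocks, let both sign sequences alternate.

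In a block of level $\ell$, with $A=A_\ell$, let $\sigma$ consist of $2A$ minus signs, then $4A$ plus signs, then $2A$ minus signs. Draw $\zeta$ uniformly from the $2A+1$ even integers in $[-2A,2A]$, independently for each block. Let the first $2A$ signs of $\sigma'$ in the block sum to $\zeta$, the middle $4A$ alternate, and the last $2A$ sum to $-\zeta$. The partial sums of both sign sequences vanish at the start of every block.

Fix $\ell$, and put $A=A_\ell$ and $u=\ell^6/b$. For large $q$ we have $u\le1$. Call a block of level $\ell$ \emph{successful} if $|T_j|\le u$ and $|T_j'|\le2b$ at some time $j$ in it. Let $S_j$ and $S_j'$ be the partial sums of $\xi$ and $\xi'$. Condition on all of $\xi'$, and suppose that $\max_j|S_j'|\le A$. Condition also on the values of $\xi$ and $\zeta$ before a given block of level $\ell$, and suppose that $|S_j|\le A$ at its start.

After the first $2A$ steps of the block, $T$ lies in $[-7A/2,-A/2]$ with probability at least $1/2$, by Chebyshev's inequality. Its next $4A$ steps are $N(1,1)$, so from any such position it becomes positive during these steps with probability at least $1/2$. Let $\tau$ be the first time it does. Given $\tau$ and the path before $\tau$, the value $T_\tau$ is an $N(a,1)$ variable conditioned to be positive, with $a=T_{\tau-1}+1\le1$. These laws have a monotone likelihood ratio, so they increase stochastically with $a$. Hence $T_\tau\le u$ with conditional probability at least
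\[
\pp(0<N(1,1)\le u)\ge u/5.
\]

The variable $\zeta$ of this block is independent of $\xi$ and $\xi'$. Since $1\le b\le A$, at least $b/2$ of its possible values satisfy $|\zeta+S_\tau'|\le b$, and for those values $|T_\tau'|\le b+1\le2b$. Altogether, the block is successful with conditional probability at least $cub/A\ge c\ell^5/\sqrt q$.

For large $q$ there are at least $\sqrt q/(200\ell^3)$ blocks of level $\ell$. Each of $\max_j|S_j|$ and $\max_j|S_j'|$ exceeds $A$ with probability at most $2e^{-\ell^2/2}$. Let $X$ be the minimum in the statement of the lemma. Conditioning block by block gives
\[
\pp(X>\ell^{12}+4)\le e^{-c\ell^2}+4e^{-\ell^2/2},\qquad1\le\ell\le\Lambda.
\]
Also $X\le q(T_q^2+(T_q')^2)$, so $\ee X^2\le Cq^6$. Using the Cauchy--Schwarz inequality on the event $\{X>\Lambda^{12}+4\}$, we conclude that
\[
\ee X\le5+C\sum_{\ell\ge1}(\ell+1)^{12}e^{-c\ell^2}+Cq^3e^{-c\Lambda^2}\le C.\qedhere
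\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{design}]
There are at most $n/s\le(n/q)^2$ clumps. Give them unit vectors $\bu_l\in\rr^p$ satisfying \eqref{code}, with $p\le C\log(n/q)$, and work in $\rr\times\rr^p\times\rr^p$.

Extend the sign sequences and list $Z_{-1}\cup Z_1$ and $Z_{h-1}\cup Z_{h+1}$ so that their $j$th members have labels $\sigma_j$ and $h+\sigma_j'$. For small $\eta>0$, place these members at
\[
(\sigma_j(1+j\eta),\mathbf 0,\mathbf 0)\qquad\text{and}\qquad(h+\sigma_j'(1+j\eta),\mathbf 0,\mathbf 0).
\]
Give clump $l$ the center $(0,2h\bu_l,\mathbf 0)$ if it lies in $F_0$, and $(h,\mathbf 0,4h\bu_l)$ if it lies in $F_h$.

The hubs are within $h+3<2h$ of each other, and at least $2h$ from every center. Since $h\ge5$, each hub label has distinct distances to the other three. This gives (a).

Note that $(h+2)^2<2h^2$. From a center in $F_0$, the squared distance is less than $6h^2$ to every hub and at least $6h^2$ to every other center. From a center in $F_h$, it is less than $18h^2$ to every hub, exactly $21h^2$ to the centers in $F_0$, and at least $24h^2$ to the other centers in $F_h$. The hubs $(t,\mathbf 0,\mathbf 0)$ are ranked by $|t|$ in the first case and by $|t-h|$ in the second, without ties. Place the members of each clump at distinct points of a short enough segment through its center. This gives (b) and (c).

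The hubs are collinear, and so is each clump. If $j\in N_k(i)$ for two points on one of these lines, then fewer than $k$ points lie between them, since those points are strictly closer to $\bx_i$ than $\bx_j$ is. This gives (d). Only strict inequalities between distances were used, so a small perturbation removes all ties and preserves (a)--(d).
\end{proof}

\begin{proof}[Proof of Lemma \ref{maximal}]
The supports of the matrices $\bV_k$ increase with $k$, and $\nu(k)/k$ is nonincreasing. So for $k<l$ in $I_a$,
\[
\|\bV_k-\bV_l\|_\F^2=\nu(k)\Bigl(\frac1k-\frac1l\Bigr)^2+\frac{\nu(l)-\nu(k)}{l^2}\le g(k)\frac{l-k}l\le g(a)\frac{l-k}a.
\]
Write $X_k=\eps^T\bG_k\eps$, where $\bG_k$ is $\bU_k$, $\bU_k^T\bU_k$ or $\bV_k^T\bV_k$. Since $\|\bV_k\|_2^2\le2$, we have $\|\bG_a\|_\F^2\le Cg(a)$ and $\|\bG_k-\bG_l\|_\F\le C\|\bV_k-\bV_l\|_\F$. By \eqref{HW}, the centered variables $\bar X_k=X_k-\ee X_k$ satisfy
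\[
\|\bar X_a\|_{L^4}\le C\sqrt{g(a)},\qquad\|\bar X_l-\bar X_k\|_{L^4}\le C\sqrt{g(a)(l-k)/a}.
\]

The binary expansion of $k-a$ writes $\bar X_k-\bar X_a$ as a sum of increments over intervals $[a+j2^t,a+(j+1)2^t]$, with at most one interval for each $2^t\le a$. At most $a/2^t$ intervals of length $2^t$ can occur. The largest absolute increment over them therefore has $L^4$ norm at most
\[
C(a/2^t)^{1/4}\sqrt{g(a)2^t/a}=C\sqrt{g(a)}\,(2^t/a)^{1/4}.
\]
Summing over $t$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{apv11} Antunovi\'c, T., Peres, Y. and Vermesi, B. (2011). Brownian motion with variable drift can be space filling. \emph{Proc. Amer. Math. Soc.} \textbf{139}, 3359--3373.
\bibitem{ab09} Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. \emph{Adv. Neural Inf. Process. Syst.} \textbf{22}, 46--54.
\bibitem{ac20} Averyanov, Y. and Celisse, A. (2020). Minimum discrepancy principle strategy for choosing $k$ in $k$-NN regression. arXiv:2008.08718.
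\bibitem{a19} Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.
\bibitem{by19} Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.
\bibitem{blm13} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence.} Oxford University Press.
\bibitem{cad21} Cauchois, M., Ali, A. and Duchi, J. (2021). A comment and erratum on ``Excess optimism: How biased is the apparent error of an estimator tuned by SURE?'' arXiv:2112.14353.
\bibitem{cr65} Chow, Y. S. and Robbins, H. (1965). On optimal stopping rules for $s_n/n$. \emph{Illinois J. Math.} \textbf{9}, 444--454.
\bibitem{gkkw02} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression.} Springer.
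\bibitem{hhm88} H\"ardle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? \emph{J. Amer. Statist. Assoc.} \textbf{83}, 86--95.
\bibitem{j91} Jones, M. C. (1991). The roles of ISE and MISE in density estimation. \emph{Statist. Probab. Lett.} \textbf{12}, 51--56.
\bibitem{k94} Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.} \textbf{22}, 835--866.
\bibitem{Li84} Li, K.-C. (1984). Consistency for cross-validated nearest neighbor estimates in nonparametric regression. \emph{Ann. Statist.} \textbf{12}, 230--240.
\bibitem{Li87} Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.} \textbf{15}, 958--975.
\bibitem{rni10} Radovanovi\'c, M., Nanopoulos, A. and Ivanovi\'c, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} \textbf{11}, 2487--2531.
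\bibitem{rv13} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} \textbf{18}, no. 82.
\bibitem{s77} Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} \textbf{5}, 595--620.
\bibitem{tr19} Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? \emph{J. Amer. Statist. Assoc.} \textbf{114}, 697--712. Numbering as in arXiv:1612.09415.
\end{thebibliography}

\end{document}
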